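\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Ebert's Asymmetric Hat Game on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Ebert's Hat Game on a sight graph, with any number of colors and any color distribution common to all players. Let $p$ be the largest color probability. We show that the best losing probability over all graphs of clique number $N$ is $(1-p)/(1-p+Np)$, up to a factor at most $\min\{5,1+16\sqrt p\}$. This is asymptotically exact as $p\to0$, uniformly in $N$. For two equally likely colors, Feige conjectured that players outside a maximum clique never help, and proved it for perfect graphs. With unequal probabilities this fails already for complete multipartite graphs: for suitable distributions it fails at every clique number $N\ge3$, and with many colors an arbitrarily small relative bias suffices. For every distribution, the factor by which extra players can reduce the losing probability has order $\min\{N,1/(1-p)\}$. For the ordinary game with $N\to\infty$ and $Np\to\lambda\in(0,\infty)$, we characterize the distributions for which the optimal winning probability tends to the upper bound $\lambda/(1+\lambda)$. For $q$ equally likely colors, the bound of Lenstra and Seroussi is asymptotically exact as $q\to\infty$, uniformly in the number of players. Feige's original conjecture is not settled here.
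\end{abstract}
\maketitle

\section{Introduction}
In Ebert's Hat Game~\cite{TE} every player receives a hat of a random color and looks at the hats of the others. Then all players act at once: each names a color for his own hat, or passes. The team needs one correct answer and no wrong answer. With two equally likely colors the game is equivalent to a problem on covering codes~\cite{HL}. With $N$ players and $q$ equally likely colors, Lenstra and Seroussi~\cite{HL} show that the team loses with probability at least $(q-1)/(N+q-1)$. Alon (see~\cite{NA,HL}) obtains a losing probability at most $((q-1)\ln N+1)/N+(1-1/q)^N$. Tantipongpipat~\cite{TA} solves the symmetric three person game. He also gives a strategy which is asymptotically optimal for fixed $N$ as $q\to\infty$, and his computations suggest the same when $N$ is linear in $q$.

Unequal color probabilities (the asymmetric game) were considered by Guo et al.~\cite{GU}. Van Uem~\cite{TU} takes up Johnson's question of how they affect the optimal strategy, and solves the game with three players and three colors by means of adequate sets.

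Krzywkowski~\cite{MK} placed the players on a graph, where each player sees only his neighbors. For two equally likely colors, Feige~\cite{UF} conjectured that a graph has the same optimal winning probability as its maximum clique. He proved this for perfect graphs and for clique number $2^k-1$. Hod and Krzywkowski~\cite{HK} showed that it fails for directed graphs.

We put Johnson's question for undirected graphs. Let $p$ be the largest color probability. For every $N$ and every color distribution we find the best losing probability over graphs of clique number $N$, within a factor $\min\{5,1+16\sqrt p\}$ (Theorem~\ref{main}). To this accuracy it depends on the distribution only through $p$.

The complete graph behaves differently. Its losing probability is larger by a factor of order $\min\{N,1/(1-p)\}$ (Theorem~\ref{ratio}). When $N\to\infty$ and $Np$ has a finite positive limit, it is asymptotically as good as the best graph if and only if, for every fixed $k$, the $k$ largest color probabilities are asymptotically equal (Theorem~\ref{flat}). So Feige's conjecture, and even his theorem on perfect graphs, do not extend to the asymmetric game (Theorem~\ref{fail}). We do not decide the conjecture for two equally likely colors.

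Our upper bound on the winning probability is a weighted form of Feige's argument. Our strategies combine two known ideas: the chain of cliques that Hod and Krzywkowski~\cite{HK} use in directed graphs, and the competition between two halves that Gao, Kuang, Pikhurko and Wang~\cite{GK} use for Tur\'an systems.

Section 2 treats adequate sets on a graph. Section 3 deals with graphs of given clique number. Section 4 deals with the complete graph and compares the two games; it includes an exact solution, for any number of players, in an explicit region of distributions. Section 5 gives the consequences for the symmetric game.

\section{Adequate sets}
There are $q\ge2$ colors $0,1,\dots,q-1$, with known probabilities
\[
p_0\ge p_1\ge\dots\ge p_{q-1}>0.
\]
The hats are independent. A hat of color $0$ is called a \emph{zero}. Throughout,
\[
p=p_0,\qquad r=1-p,\qquad \beta_N=\frac{r}{r+Np}\quad(N\ge0).
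\]
The players are the vertices of a finite undirected graph $G$. A \emph{case} $x$ assigns a color $x_v$ to each player $v$, and $\mu$ denotes probability on the set of cases. We write $h(G)$ for the maximal winning probability, and $H_N$ for the supremum of $h(G)$ over all graphs of clique number $N$. The ordinary Hat Game is the game on $K_N$.

The next definition extends the adequate sets of~\cite{TU}, which are the strong coverings of~\cite{HL}.

\begin{definition}
A set $A$ of cases is \emph{adequate} for $G$ if for each $x\notin A$ there is a player $v=v(x)$ with the following property: every case which agrees with $x$ on the neighbors of $v$, and differs from $x$ at $v$, lies in $A$.
\end{definition}

Given $A$, we fix a choice of the players $v(x)$. We call the cases in $A$ \emph{bad} and the others \emph{good}. The definition does not involve the color probabilities.

\begin{theorem}\label{adequate}
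$1-h(G)$ is the minimum of $\mu(A)$ over the adequate sets $A$.
\end{theorem}
\begin{proof}
The losing cases of a strategy form an adequate set: take for $v(x)$ a player who guesses correctly in $x$.

Conversely, let $A$ be adequate. For each good $x$, tell $v=v(x)$ to guess $x_v$ whenever he has the view that he has in $x$. In all other situations the players pass. Every good case with this view has color $x_v$ at $v$. So the instructions are consistent, and no guess is wrong in a good case. In a good case $x$ the player $v(x)$ does guess, so the team wins.
\end{proof}

For a good case $x$, the $q-1$ cases which differ from $x$ exactly at $v(x)$ are bad. We call them the \emph{counterparts} of $x$. If $v(x)$ has color $c$ in $x$, their total probability is
\begin{equation}\label{weight}
\frac{1-p_c}{p_c}\,\mu(x)\ \ge\ \frac rp\,\mu(x).
\end{equation}

\begin{lemma}\label{clique}
Fix a bad case $a$. As $x$ runs through the good cases with counterpart $a$, the players $v(x)$ are distinct and form a clique.
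\end{lemma}
\begin{proof}
Let $x\ne y$ be two such cases, and put $v=v(x)$, $w=v(y)$. If $v=w$, then $y$ differs from $x$ only at $v$, so $y$ is bad. If $v\ne w$ are not adjacent, then $y$ agrees with $x$ on the neighbors of $v$, and $y_v=a_v\ne x_v$. Again $y$ is bad. Both conclusions are false.
\end{proof}

\begin{theorem}\label{lower}
$1-H_N\ge\beta_N$.
\end{theorem}
\begin{proof}
Let $A$ be adequate for a graph of clique number $N$. Sum \eqref{weight} over the good cases. By Lemma~\ref{clique} each bad case is counted at most $N$ times. Hence $\frac rp(1-\mu(A))\le N\mu(A)$, that is, $\mu(A)\ge\beta_N$.
\end{proof}

For two equally likely colors this is Feige's bound~\cite{UF}; see also~\cite[Proposition 4.1]{HK}.

\section{Asymmetric Hat Game on graphs of given clique number}
Arrange $MN$ players in $M$ rows and $N$ columns. Let each player see every hat outside his own column. This is the complete multipartite graph $K_{N\times M}$, which is perfect and has clique number $N$. Added players can pass and be ignored, so $h(K_{N\times M})$ is nondecreasing in $N$ and in $M$. Put
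\[
\ell_N=\lim_{M\to\infty}\bigl(1-h(K_{N\times M})\bigr)\quad(N\ge1),\qquad \ell_0=1.
\]
Then $1-H_N\le\ell_N$, and $\ell_N$ is nonincreasing in $N$.

\subsection{Strategies}
\begin{definition}
A set of hats is \emph{sparse} if it contains at most one zero.
\end{definition}

A set of $n$ hats is sparse with probability $s_n=r^{n-1}(r+np)$. In an infinite sequence of rows of length $n$, the probability that the first sparse row contains no zero is therefore
\begin{equation}\label{geom}
\sum_{t\ge1}(1-s_n)^{t-1}r^n=\frac{r^n}{s_n}=\beta_n.
\end{equation}

The first strategy adapts~\cite[Lemma 3.4]{HK}. There a player sees the whole of each clique that has priority over his own. Here he misses one hat in each.

\medskip
\noindent\textbf{Row strategy.} A player guesses $0$ if he sees no zero in his own row and sees at least two zeros in every earlier row. Otherwise he passes.

\begin{lemma}\label{rows}
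With the row strategy on $K_{N\times M}$, a wrong guess occurs with probability at most $\beta_N$. The team wins with probability
\begin{equation}\label{finite}
Np\sum_{t=1}^{M}(1-s_{N-1})^{t-1}r^{N-1}.
\end{equation}
As $M\to\infty$ this tends to $Np\,\beta_{N-1}$, which is at least $r(1-\beta_N)$.
\end{lemma}
\begin{proof}
In a row which is not sparse, every player sees a zero and passes. Every player below a sparse row also passes. So guesses come only from the first sparse row. If this row contains a zero, only the owner of that zero can guess, and he is right. A wrong guess thus requires that the first sparse row contains no zero. By \eqref{geom} this has probability at most $\beta_N$.

The same description shows that a correct guess is always the only guess. So the winning probability is the sum, over all players, of the probability of a correct guess. A player in row $t$ guesses with probability $(1-s_{N-1})^{t-1}r^{N-1}$, independently of his own hat. This gives \eqref{finite}, and \eqref{geom} gives the limit. Finally $Np\,\beta_{N-1}\ge Np\,\beta_N=r(1-\beta_N)$.
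\end{proof}

The row strategy may also lose because everybody passes. For large $N$ this is much more likely than a wrong guess. The next strategy, modeled on~\cite[Section 3]{GK}, makes more wrong guesses but is almost never silent.

\begin{lemma}\label{halves}
$\ell_{2m}\le2\beta_m$ for all $m\ge0$.
\end{lemma}
\begin{proof}
This is trivial for $m=0$. For $m\ge1$, split the columns into a left and a right side of $m$ columns each. A player on the left in row $t$ guesses $0$ if he sees no zero in the left half of row $t$, and none of the right halves of rows $1,\dots,t-1$ is sparse. Otherwise he passes. The players on the right use the same rule with the sides exchanged.

Consider the first row which has a sparse half. Some player in that half sees no zero there, and he guesses. So everybody passes with probability at most $(1-s_m)^M$, which tends to $0$.

A wrong guess on the left in row $t$ requires that the left half of row $t$ has no zero, and that no earlier right half is sparse. This has probability $r^m(1-s_m)^{t-1}$. Sum over $t$ and over both sides, and use \eqref{geom}.
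\end{proof}

We now keep a few columns in reserve for the silent cases of the row strategy. Reserving coordinates for uncovered cases is a standard device in covering problems; see~\cite{CE,OP}.

\begin{lemma}\label{reserve}
$\ell_{a+b}\le\beta_a+p\,\ell_b$ for all $a\ge1$ and $b\ge0$.
\end{lemma}
\begin{proof}
The first $a$ columns play the row strategy among themselves. Let $w$ be the probability that one of these players is wrong, and $u$ the probability that all of them pass.

The players in the last $b$ columns see all hats in the first $a$ columns, so they know whether everybody there passes. If so, they play an optimal strategy for $K_{b\times M}$. If not, they pass. Let $\varepsilon_M$ be the losing probability of that optimal strategy, with $\varepsilon_M=1$ if $b=0$. By independence the whole team loses with probability
\[
w+u\varepsilon_M=(1-\varepsilon_M)w+\varepsilon_M(w+u).
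\]
By Lemma~\ref{rows} we have $w\le\beta_a$, and the limit of $w+u$ as $M\to\infty$ is at most $1-r(1-\beta_a)\le\beta_a+p$. Since $\varepsilon_M\to\ell_b$, the result follows.
\end{proof}

\subsection{Optimal probabilities}
\begin{theorem}\label{main}
For every $N\ge1$ and every color distribution,
\[
\frac{r}{r+Np}\ \le\ 1-H_N\ \le\ \ell_N\ \le\ \min\{5,\,1+16\sqrt p\}\,\frac{r}{r+Np}
\]
and
\[
(1-p)\,\frac{Np}{r+Np}\ \le\ 1-\ell_N\ \le\ H_N\ \le\ \frac{Np}{r+Np}.
\]
In particular, as $p\to0$, complete multipartite graphs are asymptotically optimal among all graphs of clique number $N$. This holds for both the winning and the losing probability, uniformly in $N$.
\end{theorem}
\begin{proof}
Theorem~\ref{lower} and Lemma~\ref{rows} give everything except the upper bound on $\ell_N$ in the first line.

A single player who always guesses $0$ loses with probability $r\le N\beta_N$. So $\ell_N\le3\beta_N$ for $N\le3$. For $N\ge4$ put $m=\lfloor N/2\rfloor$. Lemma~\ref{halves} gives
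\[
\ell_N\le2\beta_m\le\frac{2N}{m}\,\beta_N\le5\beta_N.
\]
If $p\ge1/16$, then $5\le1+16\sqrt p$ and we are done.

Let $p<1/16$. Put $\eta=\sqrt p$, $m=\lfloor\eta N\rfloor$ and $a=N-2m$. Then $a\ge(1-2\eta)N>0$. Since $r-p\ge\eta r$, we have
\[
r+ap\ge(1-2\eta)(r+Np),\qquad r+mp\ge r-p+\eta Np\ge\eta(r+Np).
\]
Lemmas~\ref{halves} and~\ref{reserve} now give
\[
\ell_N\le\beta_a+2p\,\beta_m\le\Bigl(\frac1{1-2\eta}+2\eta\Bigr)\beta_N\le(1+6\eta)\beta_N.\qedhere
\]
\end{proof}

\section{Asymmetric Hat Game on the complete graph}

\subsection{Optimal probabilities up to a constant factor}
As in~\cite{TU}, we use the fact that an adequate set stays adequate when the probabilities change.

\begin{lemma}\label{ode}
If $p\ge\frac12$, then
\[
1-h(K_N)\ge\frac{1-(1-2r)^{(N+1)/2}}{N+1}.
\]
\end{lemma}
\begin{proof}
First let $q=2$, and let $A$ be adequate. Write $\varphi(t)$ for the probability of $A$ when color $1$ has probability $t$, and $k(a)$ for the number of ones in $a$. Every case is in $A$ or differs in one hat from a member of $A$. So for $0<t<\frac12$,
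\[
1\le\sum_{a\in A}t^{k(a)}(1-t)^{N-k(a)}\Bigl(1+k(a)\frac{1-t}{t}+(N-k(a))\frac{t}{1-t}\Bigr).
\]
The last factor equals
\[
N+1+(1-2t)\Bigl(\frac{k(a)}t-\frac{N-k(a)}{1-t}\Bigr).
\]
Therefore $1\le(N+1)\varphi(t)+(1-2t)\varphi'(t)$. This says that
\[
\bigl(1-(N+1)\varphi(t)\bigr)(1-2t)^{-(N+1)/2}
\]
is nonincreasing on $[0,\frac12)$. Its value at $0$ is at most $1$. This proves the bound for $r<\frac12$, and $r=\frac12$ follows by continuity.

Now let $q$ be arbitrary and $A$ adequate. For each player $i$ choose a color $c_i\ne0$, independently, taking $c$ with probability $p_c/r$. The intersection of $A$ with $\prod_i\{0,c_i\}$ is adequate for a two color game. Its expected probability, when the two colors have probabilities $p$ and $r$, is $\mu(A)$. So the same bound holds.
\end{proof}

Gao, Kuang, Pikhurko and Wang~\cite[Theorem 1.1]{GK} prove the following. For $N>k\ge1$ there is a family $\mathcal T_k$ of at most $\frac4{k+2}\binom Nk$ subsets of size $k$ of an $N$-set, such that every subset of size $k+1$ contains a member of $\mathcal T_k$.

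\begin{lemma}\label{turan}
$1-h(K_N)\le\min\{r,\,4/(Np)\}$.
\end{lemma}
\begin{proof}
A single player achieves $r$. For the other bound put $\mathcal T_0=\{\emptyset\}$, and let $A$ consist of the cases whose set of zeros belongs to one of $\mathcal T_0,\dots,\mathcal T_{N-1}$. In a case outside $A$ the set $Z$ of zeros is nonempty. So some $v\in Z$ has $Z\setminus\{v\}\in\mathcal T_{|Z|-1}$, and every change of the hat of $v$ leads into $A$. Thus $A$ is adequate, and
\[
\mu(A)\le\sum_{k=0}^{N}\frac4{k+1}\binom Nkp^kr^{N-k}\le\frac4{(N+1)p}.\qedhere
\]
\end{proof}

\begin{theorem}\label{ratio}
For every $N\ge1$ and every color distribution,
\[
\frac1{16}\min\Bigl\{N,\frac1r\Bigr\}\ \le\ \frac{1-h(K_N)}{1-H_N}\ \le\ \min\Bigl\{N,\frac5r\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{lower} and Lemma~\ref{turan} the ratio is at most
\[
\min\Bigl\{r,\frac4{Np}\Bigr\}\Bigl(1+\frac{Np}r\Bigr)\le\min\Bigl\{r+Np,\ r+\frac4r\Bigr\}\le\min\Bigl\{N,\frac5r\Bigr\}.
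\]
The ratio is at least $1$, which gives the lower bound when $p<\frac12$. If $p\ge\frac12$, then $r+Np\ge(N+1)/2$, so $1-H_N\le10r/(N+1)$ by Theorem~\ref{main}. By Lemma~\ref{ode} the ratio is then at least
\[
\frac{1-e^{-Nr}}{10r}\ge\frac{1-e^{-1}}{10}\min\Bigl\{N,\frac1r\Bigr\}\ge\frac1{16}\min\Bigl\{N,\frac1r\Bigr\}.\qedhere
\]
\end{proof}

\subsection{An optimal strategy for any number of players}
When color $0$ is rare, but much more likely than each of the other colors, the game can be solved exactly.

\begin{theorem}\label{parity}
Suppose that
\begin{equation}\label{region}
Np_1\le p\qquad\text{and}\qquad\frac{(N-1)p}{r}+\frac{p_1}{p}\le1.
\end{equation}
Then the following strategy is optimal on $K_N$: guess $0$ on seeing an even number of zeros, and pass otherwise. We have
\[
h(K_N)=\frac{1-(1-2p)^N}{2}.
\]
\end{theorem}
\begin{proof}
Call a case odd or even according to its number of zeros. In an odd case the owners of the zeros guess correctly and the others pass. The odd cases have total probability $(1-(1-2p)^N)/2$.

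Let $A$ be any adequate set. It remains to show that the good even cases have no more probability than the bad odd cases. We distribute the probability of each good even case $x$ over bad odd cases.
\begin{itemize}
\item If $v(x)$ has color $0$, each counterpart $a$ of $x$ receives $\frac pr\mu(a)$. These amounts add up to $\mu(x)$.
\item If $v(x)$ has another color, all of $\mu(x)$ goes to the counterpart $a$ in which $v(x)$ has color $0$. This amount is at most $\frac{p_1}{p}\mu(a)$.
\end{itemize}
By Lemma~\ref{clique} a bad case $a$ receives at most one amount for each player. If $a$ has $j$ zeros, with $j$ odd, it receives at most
\[
\Bigl((N-j)\frac pr+j\,\frac{p_1}p\Bigr)\mu(a).
\]
The coefficient is affine in $j$, and by \eqref{region} it is at most $1$ for $j=1$ and for $j=N$. So $a$ receives at most $\mu(a)$.
\end{proof}

For example, take ten colors, one with probability $\frac14$ and nine with probability $\frac1{12}$. Then \eqref{region} holds for $N=3$, and $h(K_3)=\frac7{16}=\frac{448}{1024}$. On the octahedron $K_{3\times2}$, whose maximum clique is $K_3$, the row strategy wins with probability $\frac{459}{1024}$ by \eqref{finite}.

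\subsection{Many players and many colors}
Here the distribution depends on $N$, and $Np\to\lambda\in(0,\infty)$ as $N\to\infty$. Then $q\to\infty$. By Theorem~\ref{main}, both $H_N$ and $1-\ell_N$ tend to $\lambda/(1+\lambda)$, whatever the other probabilities are.

\begin{theorem}\label{flat}
Let $N\to\infty$ along any sequence, with $Np\to\lambda\in(0,\infty)$. Then
\[
h(K_N)\to\frac{\lambda}{1+\lambda}
\]
if and only if $p_k/p\to1$ for every fixed $k$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} We let colors take the place of rows. Fix $m$. A player guesses a color $k<m$ if he does not see it and sees each of the colors $0,\dots,k-1$ at least twice. If there is no such $k$, he passes. (We do not claim this rule as new. For three players and $m=2$ it is the strategy for region C in~\cite{TU}; for the symmetric game compare~\cite{TA}.)

Suppose a player guesses $k$ correctly. Every other player sees each color below $k$ at least once and sees $k$ exactly once, so he passes. The winning probability is therefore the sum of the probabilities of the correct guesses. The numbers of hats of colors $0,\dots,m-1$ seen by one player tend to independent Poisson variables with mean $\lambda$. So the winning probability tends to
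\[
\sum_{k=0}^{m-1}\lambda e^{-\lambda}\bigl(1-(1+\lambda)e^{-\lambda}\bigr)^k.
\]
As $m\to\infty$ this tends to $\lambda/(1+\lambda)$. Theorem~\ref{lower} gives the matching upper bound.

\emph{Necessity.} Suppose that $h(K_N)\to\lambda/(1+\lambda)$, and that along a subsequence $p_m\le(1-\delta)p$, with $m\ge1$ and $0<\delta<1$ fixed. Call the colors $0,\dots,m-1$ \emph{heavy} and the others \emph{light}. Put $s=p_0+\dots+p_{m-1}$. Since $p\le s\le mp$, we may assume that $Ns\to\sigma\in(0,\infty)$. The \emph{level} of a case is its number of heavy hats. It converges in distribution to a Poisson variable with mean $\sigma$.

Take an optimal adequate set $A$, so that $\mu(A)\to1/(1+\lambda)$. We use the following probabilities:
\begin{itemize}
\item $B_k$, of the bad cases of level $k$;
\item $W_k$, of the good cases $x$ of level $k$ in which $v(x)$ has a heavy color;
\item $W'$, of the good cases $x$ in which $v(x)$ has a light color.
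\end{itemize}
For a light color $c$ we have $(1-p_c)/p_c\ge r/((1-\delta)p)$. The count in the proof of Theorem~\ref{lower} therefore gives
\[
\sum_kW_k+\frac{W'}{1-\delta}\le\frac{Np}{r}\,\mu(A).
\]
The right side tends to $\lambda/(1+\lambda)$, and so does $\sum_kW_k+W'=1-\mu(A)$. Hence $W'\to0$.

Clearly $W_0=0$. Let $x$ be counted in $W_k$, with $k\ge1$. Its counterparts with a light color at $v(x)$ have level $k-1$, and their total probability is at least $\frac{1-s}{p}\mu(x)$. By Lemma~\ref{clique},
\begin{equation}\label{level}
W_k\le\frac{Np}{1-s}\,B_{k-1}.
\end{equation}

Pass to a further subsequence on which $W_k\to w_k$ and $B_k\to b_k$ for every $k$. Since $W'\to0$,
\begin{equation}\label{poisson}
w_k+b_k=e^{-\sigma}\frac{\sigma^k}{k!}.
\end{equation}
The level has bounded mean, so no probability escapes to infinity. Thus $\sum w_k=\lambda/(1+\lambda)$ and $\sum b_k=1/(1+\lambda)$. By \eqref{level}, $w_k\le\lambda b_{k-1}$ for $k\ge1$. The two sides have the same sum over $k\ge1$, so $w_k=\lambda b_{k-1}$ for every $k\ge1$.

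By \eqref{poisson} the series $b(z)=\sum b_kz^k$ converges for all $z$, and
\[
(1+\lambda z)\,b(z)=e^{\sigma(z-1)}.
\]
At $z=-1/\lambda$ the left side is zero and the right side is not. This is a contradiction.
\end{proof}

\subsection{Players outside a maximum clique}
\begin{theorem}\label{fail}
In each region of the following table, $h(K_{N\times M})>h(K_N)$ for all sufficiently large $M$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|p{3.1cm}|p{6.9cm}|}
\hline
Region & Clique number & Color probabilities\\
\hline
I & $N$ large enough & $p>\frac45$ fixed; any $q\ge2$\\
\hline
II & any $N\ge6$ & $p$ close enough to $1$; any $q\ge2$\\
\hline
III & any $N\ge3$ & $p<\frac1N$ close enough to $\frac1N$, and $p_1$ so small that \eqref{region} holds\\
\hline
IV & $N$ large enough & $Np\to\lambda\in(0,\infty)$, and $p_m\le(1-\delta)p$ for some fixed $m$ and $\delta>0$\\
\hline
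\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
It suffices to show $\ell_N<1-h(K_N)$. For $p\ge\frac12$, Lemmas~\ref{halves} and~\ref{ode} give
\[
\frac{1-h(K_N)}{\ell_N}\ge\frac{1-(1-2r)^{(N+1)/2}}{N+1}\cdot\frac{r+\lfloor N/2\rfloor p}{2r}.
\]
Region I: as $N\to\infty$ the right side tends to $p/(4r)>1$.

Region II: as $r\to0$ it tends to $\lfloor N/2\rfloor/2>1$.

Region III: at $p=1/N$ we have
\[
Np\,\beta_{N-1}=\frac12>\frac{1-(1-2p)^N}{2}.
\]
The strict inequality between the outer terms persists for $p$ near $1/N$. Now use Lemma~\ref{rows} and Theorem~\ref{parity}.

Region IV: by Theorem~\ref{flat} no subsequence of $h(K_N)$ tends to $\lambda/(1+\lambda)$. With Theorem~\ref{lower} this gives $\limsup h(K_N)<\lambda/(1+\lambda)$, while $1-\ell_N\to\lambda/(1+\lambda)$.
\end{proof}

Region IV contains distributions with an arbitrarily small relative bias. Fix any $\varepsilon>0$, take $q=N$ colors, give one of them probability $(1+\varepsilon)/q$, and let the others be equally likely. For large $N$, players outside a maximum clique then raise the winning probability by an amount bounded away from zero.

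\section{Symmetric Hat Game}
Now all colors have probability $1/q$. In this case one player can do the work of a whole column. For two colors this is due to Feige~\cite{UF}.

\begin{lemma}\label{merge}
If all colors are equally likely, then $h(K_{N\times M})=h(K_N)$.
\end{lemma}
\begin{proof}
Only $h(K_N)\ge h(K_{N\times M})$ needs proof. Choose shifts $c_{t,i}$ independently and uniformly modulo $q$, and make them known to all $N$ players. If the real hats are $x_1,\dots,x_N$, give the position in row $t$ and column $i$ the imaginary hat $x_i+c_{t,i}$. The imaginary hats are independent and uniform.

Player $i$ knows all imaginary hats outside column $i$. So he can work out what an optimal strategy for $K_{N\times M}$ does in that column. If the whole column passes, he passes. Otherwise he takes the first row $t$ in which it makes a guess $g$, and guesses $g-c_{t,i}$. The real team wins whenever the imaginary team wins. Some fixed choice of the shifts does at least as well as the average.
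\end{proof}

\begin{theorem}\label{symmetric}
For all $N\ge1$ and $q\ge2$, the game with $q$ equally likely colors satisfies
\[
\frac{q-1}{N+q-1}\ \le\ 1-h(K_N)\ \le\ \min\Bigl\{5,\,1+\frac{16}{\sqrt q}\Bigr\}\,\frac{q-1}{N+q-1}
\]
and
\[
\frac{q-1}{q}\cdot\frac{N}{N+q-2}\ \le\ h(K_N)\ \le\ \frac{N}{N+q-1}.
\]
Moreover, every graph $G$ of clique number $N$ satisfies
\[
1-h(G)\ \le\ 1-h(K_N)\ \le\ \min\Bigl\{5,\,1+\frac{16}{\sqrt q}\Bigr\}\bigl(1-h(G)\bigr).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{merge} gives $\ell_N=1-h(K_N)$. Apply Theorem~\ref{main} and Lemma~\ref{rows} with $p=1/q$, and note that $h(K_N)\le h(G)\le H_N$.
\end{proof}

So the bound of Lenstra and Seroussi is asymptotically exact as $q\to\infty$, however $N$ depends on $q$. In the linear range $N/q\to\lambda$ considered in~\cite{TA}, the optimal winning probability tends to $\lambda/(1+\lambda)$. The last statement of the theorem shows that Feige's conjecture holds asymptotically for many equally likely colors. By region IV of Theorem~\ref{fail}, any fixed relative bias toward one color destroys this in the linear range.

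\begin{thebibliography}{99}

\bibitem{NA} N. Alon, Problems and results in extremal combinatorics II, Discrete Math. 308 (2008), 4460--4472.

\bibitem{CE} J. N. Cooper, R. B. Ellis, A. B. Kahng, Asymmetric binary covering codes, J. Combin. Theory Ser. A 100 (2002), 232--249.

\bibitem{TE} T. Ebert, Applications of recursive operators to randomness and complexity, Ph.D. Thesis, University of California, Santa Barbara, 1998.

\bibitem{UF} U. Feige, On optimal strategies for a hat game on graphs, SIAM J. Discrete Math. 24 (2010), 782--791.

\bibitem{GK} J. Gao, P. Kuang, O. Pikhurko, Y. Wang, An improved bound on the minimum size of Tur\'an $(r+1,r)$-systems, arXiv:2608.23967, 2026.

\bibitem{GU} W. Guo, S. Kasala, M. B. Rao, B. Tucker, The hat problem and some variations, in: Advances in Distribution Theory, Order Statistics, and Inference, Birkh\"auser, Boston, 2006, 459--479.

\bibitem{HK} R. Hod, M. Krzywkowski, A construction for the hat problem on a directed graph, arXiv:1006.1587, 2010.

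\bibitem{MK} M. Krzywkowski, Hat problem on a graph, Math. Pannon. 21 (2010).

\bibitem{HL} H. W. Lenstra, G. Seroussi, On hats and other covers (extended summary), arXiv:cs/0509045, 2005.

\bibitem{OP} O. Pikhurko, Constructions of Tur\'an systems that are tight up to a multiplicative constant, Adv. Math. 464 (2025), Paper 110148.

\bibitem{TA} U. Tantipongpipat, A combinatorial approach to Ebert's hat game with many colors, Electron. J. Combin. 21(4) (2014), Paper 4.33.

\bibitem{TU} T. van Uem, Ebert's asymmetric three person three color Hat Game, arXiv:1612.00276, 2016.

\end{thebibliography}
\end{document}
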